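# Performance Bounded Learning from Observed Actions: The Exact Trade-off between Regret and Nash Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a multiagent system should perform well while it learns, and it should eventually settle down. The ReDVaLeR algorithm of Banerjee and Peng pursues both aims in continuous time with observable policies, but its regret and convergence theorems need conflicting parameter values. We reconcile the two aims in discrete time with only actions observed, and we determine the exact cost of doing so. In every finite $n$-agent game, our algorithm (i) learns to best respond to stationary opponents, (ii) has expected regret of the optimal order $\sqrt T$ against arbitrary adaptive opponents, and (iii) converges almost surely in self-play to any designated Nash equilibrium, at the rate $(\ln\ln t/\sqrt t)^{1/(n-1)}$. More generally, a regret allowance $B(T)$ gives the rate $(\ln\ln t/B(t))^{1/(n-1)}$. For every $n$ and every allowance between $\sqrt T$ and $o(\sqrt{T\ln\ln T})$, we prove a matching lower bound for all algorithms, in a game with a unique equilibrium.

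## Introduction

Anyone who delegates decisions to a learning agent needs two assurances. The agent should not be exploitable while it learns, and a group of such agents should reach stable behavior. The first requires the agent to react to what it sees. The second requires it to stop reacting.

Banerjee and Peng (2004) addressed both with ReDVaLeR, a replicator dynamic in which each agent is given its portion of a common equilibrium. Their regret bound needs a parameter $\sigma$ to tend to $0$, while their general convergence theorem needs $\sigma=1$. Both assume infinitesimal steps and observable mixed policies.

When only actions are observed, the conflict becomes more serious. Opponents who play an equilibrium exactly still produce random streaks, and an agent with optimal regret cannot afford to ignore all of them. We show that the agents can cancel these streaks by small coordinated changes of policy, and we find how large the changes must be.

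The next section gives definitions, and the one after it reviews earlier work. We then state our goals and assumptions, present the algorithm and its analysis, prove that its rate is optimal, and close with a summary.

## Multiagent Reinforcement Learning

**Definition 1** A *matrix game* has $n\ge2$ agents. Agent $i$ has a finite set $A_i$ of $m_i\ge2$ actions and a payoff function $R_i:\prod_jA_j\to[0,1]$.

A *policy* $\pi_i$ is a distribution on $A_i$, and $V_i$ is the multilinear extension of $R_i$ to policies. Any bounded payoffs can be rescaled to $[0,1]$.

**Definition 2** A policy is a *best response* to $\pi_{-i}$ if it maximizes $V_i(\cdot,\pi_{-i})$. A profile $\pi^*$ of mutual best responses is a *Nash equilibrium* (NE).

In round $t=1,2,\dots$ the agents independently draw actions $a_i^t\sim\pi_i^t$, and the joint action $a^t$ is revealed. An *algorithm* maps histories of joint actions to policies. *Arbitrary opponents* may know the learner's algorithm, adapt to the history and correlate their moves. They do not see the learner's current draw.

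**Definition 3** The *regret* of agent $i$ is
$$Rg_i^T=\max_{b\in A_i}\sum_{t\le T}\big[R_i(b,a^t_{-i})-V_i(\pi_i^t,a^t_{-i})\big].$$

Banerjee and Peng use $\pi^t_{-i}$ in place of $a^t_{-i}$. The two versions agree against opponents who choose pure policies. In general, the standard bound on the maximum of $m_i$ martingales shows that their expectations differ by at most $\sqrt{2T\ln m_i}$. In discrete time, regret of order $\sqrt T$ is unavoidable even in matching pennies (Cesa-Bianchi & Lugosi 2006).

**Definition 4** A *budget* is a function $B$ with $B(1)\ge1$ such that $B(t)/\sqrt t$ is nondecreasing and $B(t)/t$ is nonincreasing.

The main example is $B(t)=\sqrt t$.

We write $\|\cdot\|$ for the maximum norm, $\delta_b$ for the point mass on action $b$, and $e_j^t=\delta_{a_j^t}$. A tensor product with one factor per agent is an array indexed by joint actions, with the factors always placed in agent order. Put $p^t=\bigotimes_j\pi_j^t$ and $p^*=\bigotimes_j\pi_j^*$.

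## Related Work

Bowling and Veloso (2002) proposed the criteria of *rationality* against stationary opponents and *convergence* in self-play. AWESOME (Conitzer & Sandholm 2003) meets both in all finite games, using observed actions and a precomputed equilibrium, but it has no regret guarantee. Powers and Shoham (2004) and Chakraborty and Stone (2010) guarantee the security value, which is weaker than no regret. GIGA-WoLF (Bowling 2004) and $RV_{\sigma(t)}$ (Banerjee & Peng 2006), the successor of ReDVaLeR, have no regret but are proved to converge only in restricted classes of games.

Recent algorithms achieve constant regret in self-play from exact expected payoffs (Liu, Farina, & Ozdaglar 2026; Abbadi, Laraki, & Mertikopoulos 2026). Their guarantees concern time averages and coarse correlated equilibria. Hait et al. (2026) obtain convergence of policies from observed actions in unknown zero-sum games, where the difficulty is to estimate the payoffs.

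Closest to our work are two papers on competitive $2\times2$ games. Muthukumar, Phade, and Sahai (2020) identified sampling noise as an obstacle. They showed that optimal-regret learners who respond monotonically to the opponent's action count cannot converge almost surely. Cheng, Sun, and Feng (2026) showed that non-monotone rules, designed jointly for a known game, can converge. They found the optimal rate $t^{-1/8}\sqrt{\ln\ln t}$ among rules that see only the date and that count. We determine the optimal rate among all algorithms, without this memory restriction, for any numbers of agents and actions. In their games it is $\ln\ln t/\sqrt t$.

Several of our ingredients come from earlier work.

- Choosing between an equilibrium and a best response by a stationarity test is the idea of AWESOME.
- Following a plan until a test triggers a fallback is a standard device (Powers & Shoham 2004; Hines & Larson 2008).
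- Our fallback is the multiplicative weights rule of Freund and Schapire (1999), the discrete form of the replicator dynamic.
- Cheng, Sun, and Feng correct action counts by vanishing biases. Their lower bound, like ours, sums escape probabilities over doubling periods.
- We expand joint actions as in Hoeffding (1948).

The new elements are the decentralized cancellation of noise in *joint* action counts, a correction that removes the need to cancel the $n$-way interaction, and the lower bound for unrestricted algorithms.

## Performance Bounded Learning from Observed Actions

For a given budget $B$, we seek a single algorithm that

- approaches the set of best responses against eventually stationary opponents,
- has expected regret $O(B(T))$ at every time $T$ against arbitrary opponents, and
- converges to an NE in self-play after any finite history, as fast as this regret bound permits.

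We make the following assumptions.

1. Each agent knows its own payoffs and observes joint actions. It does not see the policies or payoffs of the others.
2. Each agent is given its own portion $\pi_i^*$ of a common NE, as in ReDVaLeR. This NE need not be isolated or fully mixed.
3. The agents know the action sets, their own indices, the round number and $B$.

In continuous time with exact expected payoffs, a simple switch would reconcile the three original criteria. The agent plays $\pi_i^*$ until its regret reaches $1$, and thereafter weights each action $b$ by $e^{r(b)}$, where $r(b)$ is its cumulative regret to $b$. After the switch $\sum_be^{r(b)}$ is constant, so regret never exceeds $1+\ln m_i$, and self-play never switches.

With sampled actions this plan fails. By the law of the iterated logarithm, exact play of a mixed NE typically produces regret of order $\sqrt{t\ln\ln t}$ infinitely often. A threshold of order $\sqrt t$ is therefore crossed again and again.

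### The ReNoCa Algorithm

We call the algorithm ReNoCa (*Replicator with Noise Cancellation*). Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. Its length is $L=2^k$ and its allowance is $\beta=B(L)\ge\sqrt L$. In each epoch an agent plays a *proposal* until its *alarm* rings, and it plays the replicator rule from then until the epoch ends.

**Parameters.** A *task* is a pair $(S,x)$, where $S$ is a nonempty proper subset of the agents and $x\in\prod_{j\in S}A_j$. Its *leader* is $l=\max S$. Let $K$ be the number of tasks, and put
$$M=2^nK,\qquad D=2^{n+1},\qquad Z=\frac{\beta}{2M}.$$
For $k\ge24$, let $\ell$ be the largest multiple of $M$ that is at most $Z^2/(6\ln k)$.

In the finitely many epochs with $k<24$ or $\ell=0$, the alarm is on from the start, and the next mode is the equilibrium mode defined below. In all other epochs $\ell\ge Z^2/(12\ln k)$, and we define $\varepsilon$ by
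$$\varepsilon^{n-1}=\frac{KZ}{\ell}\le\frac{24KM\ln k}{\beta}.\tag{1}$$
Such an epoch is *loose* if $\beta\ge2\sqrt{L\ln\ln L}$ and *tight* otherwise.

**Modes.** The first $2k^5$ rounds of the epoch form its *opening*. Let $f_j$ and $f_j'$ be the empirical distributions of agent $j$'s actions in the two halves of the opening. Agent $i$ spends each epoch in one of two modes.

- In *equilibrium mode* it proposes $\pi_i^*$, except that after the opening of a tight epoch it uses rule (3) below.
- In *response mode* it has a target action $b$ and proposes $\delta_b$. In the second half of the opening it instead proposes $(1-\frac1k)\delta_b+\frac1k\delta_{b'}$ for a fixed $b'\ne b$. This shows the others that it is not stationary.

Agent $i$ uses response mode in the next epoch exactly when
$$\|f_j-f_j'\|\le\frac2{k^2}\ \text{ for all }j\ne i\qquad\text{and}\qquad\max_bV_i(b,f_{-i})>V_i(\pi_i^*,f_{-i})+\frac1k.\tag{2}$$
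Its target is then a maximizing action $b$.

**Cancellation.** After the opening, a tight epoch is cut into *blocks* of $\ell$ rounds, of which the last may be incomplete. Each block is cut into *cycles* of $M$ rounds. The rounds of a cycle are labeled, in a fixed order, by all triples $(S,x,\omega)$ with $(S,x)$ a task and $\omega\in\{\pm1\}^n$.

During each block, the leader $l$ of $(S,x)$ keeps the running *tally*
$$z_{S,x}=\sum_t\big(\mathbf 1[a_l^t=x_l]-\pi_l^t(x_l)\big)\prod_{j\in S\setminus l}\mathbf 1[a_j^t=x_j],$$
summed over all rounds of the block so far. Let $\bar z_{S,x}$ be the final tally of the previous block, clipped to $[-Z,Z]$. In the first block, $\bar z_{S,x}=0$.

Let $u_j(b)=\delta_b-\pi_j^*$ if $\pi_j^*(b)>0$, and let $u_j(b)=0$ otherwise. In a round labeled $(S,x,\omega)$, an agent $j\notin S$ proposes $\pi_j^*$. An agent $j\in S$ proposes
$$\pi_j^*+\alpha_ju_j(x_j),\qquad
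\alpha_j=\begin{cases}\varepsilon\omega_j&j\ne l,\\[2pt]
-\dfrac{K\bar z_{S,x}}{\ell\,\varepsilon^{|S|-1}}\displaystyle\prod_{j'\in S\setminus l}\omega_{j'}&j=l.\end{cases}\tag{3}$$
If this is not a probability vector, it proposes $\pi_j^*$. No agent needs another agent's portion of $\pi^*$, and every equilibrium-mode proposal lies on the support of $\pi_j^*$.

**Alarm.** After the opening of a tight epoch, agent $i$ computes the correction
$$h^t=\big\langle R_i,\,(e_i^t-\pi_i^t)\otimes w^t\big\rangle,\qquad
w^t=\bigotimes_{j\ne i}e_j^t-\bigotimes_{j\ne i}f_j-\bigotimes_{j\ne i}(e_j^t-f_j).$$
At all other times $h^t=0$. Given the past and $a^t_{-i}$, the correction has mean zero. For $n=2$ it is identically zero.

With sums taken over the elapsed rounds of the epoch, define
$$r(b)=\sum_t\big[R_i(b,a_{-i}^t)-V_i(\pi_i^t,a_{-i}^t)\big],\qquad g(b)=r(b)-\sum_th^t.$$
Since $\|w^t\|_1\le2+2^{n-1}$, the increments $\Delta^t(b)$ of $g(b)$ satisfy $|\Delta^t(b)|\le D$.

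The alarm rings before the first round at whose start $\max_bg(b)>\beta-D$. For the rest of the epoch the agent plays
$$\pi_i^t(b)\propto e^{\eta r(b)},\qquad\eta=\sqrt{8\ln m_i/L}.\tag{4}$$

### Analysis of ReNoCa

We use the maximal Azuma–Hoeffding inequality. If $X_1,\dots,X_N$ are adapted, have conditional means at most $0$, and satisfy $|X_s|\le C$, then for $y>0$,
$$\Pr\Big(\max_{N'\le N}\sum_{s\le N'}X_s\ge y\Big)\le e^{-y^2/(2NC^2)}.\tag{5}$$
Implied constants below do not depend on $k$ or on the history.

For large $k$ we have $2k^5\le\beta-D$, so no alarm rings during the opening. Suppose an agent uses a fixed policy in each half of the opening. Call its frequencies *accurate* if $f_j$ and $f_j'$ are within $k^{-2}$ of these policies. By (5), accuracy fails with conditional probability $O(e^{-k/2})$. By the Borel–Cantelli lemma, it almost surely fails only finitely often.

For a nonempty set $S$ with $l=\max S$, and for a task $(S,x)$, define
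$$\xi_S^t=(e_l^t-\pi_l^t)\otimes\bigotimes_{j\in S\setminus l}(e_j^t-\pi_j^*)\otimes\bigotimes_{j\notin S}\pi_j^*,\qquad
U_{S,x}=\bigotimes_{j\in S}u_j(x_j)\otimes\bigotimes_{j\notin S}\pi_j^*.$$
Let $\xi^t$ be the sum of $\xi_S^t$ over all nonempty *proper* subsets $S$. The first lemma shows that each block cancels this part of the previous block's sampling noise.

**Lemma 1** *Suppose that $\varepsilon$ is at most the smallest positive entry of $\pi^*$ and that all agents play (3). Then:*

*(a) The proposals are policies within distance $\varepsilon$ of $\pi^*$.*

*(b) Over any initial segment of a block, $\sum_t\xi^t=\sum_{S,x}z_{S,x}U_{S,x}$.*

*(c) Over any complete cycle, $\sum_t(p^t-p^*)=-\frac M\ell\sum_{S,x}\bar z_{S,x}U_{S,x}$.*

**Proof:** (a) Since $|S|\le n-1$, equation (1) gives $|\alpha_l|\le\varepsilon^{n-|S|}\le\varepsilon$. Each $u_j(b)$ sums to zero, has norm at most $1$, and vanishes outside the support of $\pi_j^*$.

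(b) Every action played lies in the support of $\pi^*$. Hence $\sum_b\mathbf 1[a_j^t=b]\,u_j(b)=e_j^t-\pi_j^*$. Also
$$\sum_b\big(\mathbf 1[a_l^t=b]-\pi_l^t(b)\big)u_l(b)=e_l^t-\pi_l^t,$$
because the coefficients sum to zero. Take the tensor product of these identities and sum over $S$ and $t$.

(c) In a round labeled $(S,x,\omega)$, expand $p^t-p^*$ as a sum over nonempty $S'\subseteq S$ with coefficients $\prod_{j\in S'}\alpha_j$. Up to a factor independent of $\omega$, this coefficient is $\prod_{j\in S'}\omega_j$ if $l\notin S'$, and $\prod_{j\in S\setminus S'}\omega_j$ if $l\in S'$. Its sum over $\omega$ is therefore zero unless $S'=S$. The term with $S'=S$ equals $-(K\bar z_{S,x}/\ell)U_{S,x}$ for each of the $2^n$ sign vectors. ■

Our first theorem gives rationality.

**Theorem 1** *If the opponents play fixed policies $\bar\pi_{-i}$ from some round on, then $\pi_i^t$ converges almost surely to the set of best responses to $\bar\pi_{-i}$.*

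**Proof:** Let $A^*$ be the set of pure best responses. We may assume $A^*\ne A_i$. Let $\zeta>0$ be the smallest loss from using an action outside $A^*$.

Eventually the opponents' frequencies are accurate. Then the first condition in (2) holds, and $V_i(\cdot,f_{-i})=V_i(\cdot,\bar\pi_{-i})+O(k^{-2})$. If $\pi_i^*$ is a best response, the second condition fails for all large $k$. Otherwise it holds for all large $k$, with a target in $A^*$. In either case, the proposals eventually put mass at most $1/k$ outside $A^*$ during the opening, and no mass outside $A^*$ after it.

It remains to treat rule (4) in such an epoch. Between the opening and the alarm, each $\Delta^t(b)$ has conditional mean at most $0$. For large $k$ we have $2k^5+\sqrt L/2\le\beta-D$. By (5), the alarm therefore rings within the first $L^{3/4}$ rounds with probability $e^{-\Omega(L^{1/4})}$.

Fix $b^*\in A^*$ and $b\notin A^*$. After $s$ rounds of the epoch, $r(b^*)-r(b)$ is a sum of $s$ independent bounded terms, each with mean at least $\zeta$. It is thus at least $\zeta s/2$ for all $s\in[L^{3/4},L]$, except with probability $Le^{-\Omega(L^{3/4})}$.

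Both failure probabilities are summable in $k$. Outside these failures, rule (4) gives $b$ probability at most $e^{-\eta\zeta L^{3/4}/2}$, which tends to $0$. ■

The next theorem bounds performance during learning.

**Theorem 2** *Against arbitrary opponents, and for every $T$,*
$$\mathbb E\,Rg_i^T\le(2+\sqrt2)\Big(B(T)+\sqrt{\tfrac12T\ln m_i}\Big).$$
*For $n=2$, the same bound holds for $Rg_i^T$ on every sequence of play.*

**Proof:** Consider one epoch, truncated at $T$. Let $I$ be the set of its rounds before the alarm. A round of $I$ starts with $g\le\beta-D$ and adds at most $D$. So at the end of $I$,
$$\max_br(b)\le\beta+\sum_{t\in I}h^t.$$

Let $\Phi=\eta^{-1}\ln\sum_be^{\eta r(b)}$. It lies between $\max_br(b)$ and $\max_br(b)+\eta^{-1}\ln m_i$. Hoeffding's lemma states that $\ln\mathbb Ee^{\eta(X-\mathbb EX)}\le\eta^2/8$ for $X\in[0,1]$, so each round of (4) raises $\Phi$ by at most $\eta/8$. The regret of the epoch is therefore at most
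$$\beta+\sum_{t\in I}h^t+\frac{\ln m_i}\eta+\frac{\eta L}8=\beta+\sqrt{\tfrac12L\ln m_i}+\sum_{t\in I}h^t.$$

Whether $t\in I$ is determined before round $t$. The last sum thus has mean zero, and it vanishes when $n=2$. Finally, add over the epochs, using $B(2^k)\le B(T)\sqrt{2^k/T}$ and $\sum_{2^k\le T}\sqrt{2^k/T}\le2+\sqrt2$. ■

We now prove convergence with the same parameter values.

**Theorem 3** *Suppose all agents follow ReNoCa after an arbitrary finite history. Then almost surely, for all large $t$,*
$$\|\pi^t-\pi^*\|\le\Big(96KM\,\frac{\ln\ln t}{B(t)}\Big)^{1/(n-1)}.$$
*If $B(t)\ge2\sqrt{t\ln\ln t}$ for all large $t$, then almost surely $\pi^t=\pi^*$ for all large $t$.*

**Proof:** We first show that the modes synchronize. Take a large epoch in which all frequencies are accurate, and fix an agent $i$. If some $j\ne i$ is in response mode, then $\|f_j-f_j'\|\ge1/k-2/k^2>2/k^2$, so the first condition in (2) fails. Otherwise $f_{-i}$ is within $k^{-2}$ of $\pi_{-i}^*$, so the second condition fails. Hence, almost surely, all agents are in equilibrium mode in all large epochs.

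We next bound the probability that an epoch has all agents in equilibrium mode, accurate frequencies, and an alarm. Until the first alarm, play coincides with the process in which all alarms are disabled. It suffices to show that in this process every $g(b)$ of every agent stays at most $\beta-D$, except with a probability summable in $k$.

**Case 1: the epoch is loose.** All agents play $\pi^*$ and $h^t=0$. The increments $\Delta^t(b)$ have conditional mean at most $0$ and absolute value at most $1$. By (5), the failure probability is $O(e^{-(\beta-D)^2/2L})\le k^{-2+o(1)}$.

**Case 2: the epoch is tight.** Condition on an accurate opening. By (1), $\varepsilon=O(1/k)$, and Lemma 1 applies for large $k$. Write $X^t\approx Y^t$ if $X^t-Y^t$ is a martingale difference of size $O(1/k)$. Since $\beta^2\ge L$, inequality (5) shows that the partial sums of such a difference stay below $\beta/4$, except with probability $e^{-\Omega(k^2)}$.

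Telescoping gives
$$\bigotimes_je_j^t-p^t=\sum_{l=1}^n\ \bigotimes_{j<l}e_j^t\otimes(e_l^t-\pi_l^t)\otimes\bigotimes_{j>l}\pi_j^t.$$
Replace $\pi_j^t$ by $\pi_j^*$ for $j>l$. Each term changes by $O(\varepsilon)$ and remains a martingale difference. Now expand $e_j^t=(e_j^t-\pi_j^*)+\pi_j^*$ for $j<l$. With $[n]$ the set of all agents, we obtain
$$\bigotimes_je_j^t\approx p^t+\xi^t+\xi^t_{[n]}.\tag{6}$$

Fix $i$ and $b$, and put $\varphi(a)=R_i(b,a_{-i})-R_i(a)$. By the definition of $h^t$,
$$\Delta^t(b)=\varphi(a^t)+\Big\langle R_i,(e_i^t-\pi_i^t)\otimes\bigotimes_{j\ne i}f_j\Big\rangle+\Big\langle R_i,(e_i^t-\pi_i^t)\otimes\bigotimes_{j\ne i}(e_j^t-f_j)\Big\rangle.$$
Both inner products are martingale differences. The first would vanish with $\pi_{-i}^*$ in place of $f_{-i}$, because all actions in the support of $\pi_i^*$ earn the same payoff against $\pi_{-i}^*$. It is therefore $\approx0$. The second is $\approx\langle R_i,\xi_{[n]}^t\rangle$, because $f$ and $\pi^t$ are within $O(1/k)$ of $\pi^*$.

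Moreover, $\langle R_i,\xi_{[n]}^t\rangle=-\langle\varphi,\xi_{[n]}^t\rangle$, since $R_i(b,a_{-i})$ does not depend on $a_i$ and the $i$th factor of $\xi_{[n]}^t$ sums to zero. When we apply (6) to $\varphi(a^t)$, the $n$-way terms cancel. Using the equilibrium condition $\langle\varphi,p^*\rangle\le0$, we get
$$\Delta^t(b)\approx\langle\varphi,\,p^t+\xi^t\rangle\le\langle\varphi,\,p^t-p^*+\xi^t\rangle.\tag{7}$$

Each tally is a martingale with increments of absolute value at most $1$. It leaves $[-Z,Z]$ during a given block with probability at most $2e^{-Z^2/2\ell}\le2k^{-3}$. There are at most $1+L/\ell\le1+48M^2\ln k$ blocks. So, except with probability $O(k^{-3}\ln k)$, all tallies stay in $[-Z,Z]$ and none is clipped.

Assume this event. Let $\Xi_\nu$ be the sum of $\xi^t$ over block $\nu$, with $\Xi_0=0$. By Lemma 1(b), this sum and all its initial partial sums have $\ell_1$ norm at most $KZ2^{n-1}=\beta/4$. By Lemma 1(c), each cycle of block $\nu$ contributes $-(M/\ell)\Xi_{\nu-1}$ to $\sum(p^t-p^*)$.

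Consider a time in block $\nu$ at which a fraction $\lambda$ of its $\ell/M$ cycles is complete. The sum of $p^t-p^*+\xi^t$ since the opening then consists of three terms:

- $(1-\lambda)\Xi_{\nu-1}$;
- an initial partial sum of $\Xi_\nu$;
- the sum of $p^t-p^*$ over fewer than $M$ rounds.

Its $\ell_1$ norm is at most $\beta/2+2M$. Since $|\varphi|\le1$, relation (7) shows that, except with summable probability,
$$g(b)\le2k^5+\beta/2+2M+\beta/4\le\beta-D$$
throughout the epoch, for large $k$. This completes Case 2.

By the Borel–Cantelli lemma, only finitely many alarms ring. After that, $\pi^t=\pi^*$ in loose epochs and $\|\pi^t-\pi^*\|\le\varepsilon$ in tight epochs. The stated rate follows from (1), because $B(t)\le2\beta$ and $\ln k\le2\ln\ln t$ in large epochs. Under the last hypothesis of the theorem, all large epochs are loose. ■

The expectation in Theorem 2 cannot be dropped in general. Take three agents with actions $\pm1$ and, before rescaling, payoffs $R_1=-R_2=a_1a_2a_3$ and $R_3=0$. The mean actions $(\frac12,0,0)$ form an NE. Let $x_j^t$ be the mean of $\pi_j^t$. Comparison with uniform play gives
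$$Rg_1^T+Rg_2^T\ge W_T=\sum_{t\le T}a_3^t\,(x_2^ta_1^t-x_1^ta_2^t).$$
Under any algorithms, $W$ is a martingale with bounded increments. If play converges almost surely to this NE, its total conditional variance satisfies $v_T\sim T/4$. For such a martingale, $\limsup W_T/\sqrt{2v_T\ln\ln v_T}=1$ almost surely (Stout 1970). So the agents cannot all have regret $o(\sqrt{T\ln\ln T})$ on every sequence.

### Optimality of ReNoCa

Say that an NE $\pi^*$ is *$d$-flat for agent $i$*, for an integer $d\ge1$, if two conditions hold.

1. For some $b,b'$ in the support of $\pi_i^*$, the function $Y=R_i(b,\cdot)-R_i(b',\cdot)$ has variance $v>0$ under $\pi^*_{-i}$.
2. For some $H\ge1$ and all $a_i$ and $\pi$, we have $|V_i(a_i,\pi_{-i})-V_i(a_i,\pi^*_{-i})|\le H\|\pi-\pi^*\|^d$.

The second condition always holds with $d=1$. The following lower bound constrains the regret of only one agent, and it allows all agents to know the whole game.

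**Theorem 4** *Let $\pi^*$ be $d$-flat for agent $i$. There is a constant $c>0$, depending only on the game, $\pi^*$ and $d$, with the following property. Let $B$ be a budget with $B(t)\le c\sqrt{t\ln\ln t}$ for large $t$. Suppose the algorithm of agent $i$ guarantees $\mathbb E\,Rg_i^T\le B(T)$ for all $T$ against arbitrary opponents. Then, whatever algorithms the others use,*
$$\Pr\Big(\|\pi^t-\pi^*\|\le c\big(\ln\ln t/B(t)\big)^{1/d}\ \text{ for all large }t\Big)\le\tfrac12.$$

**Proof:** Put
$$\mu=\min\{\pi_i^*(b),\pi_i^*(b')\},\qquad\kappa=\frac{\mu v^2}{448H^2},\qquad c=\min\Big\{\kappa^{1/d},\sqrt{\mu\kappa/6}\Big\},$$
and let $\gamma_t=\kappa\ln\ln t/B(t)$. Suppose the conclusion fails. Then for some $t_0\ge16$, the time
$$\tau=\min\{t\ge t_0:\|\pi^t-\pi^*\|^d>\gamma_t\}$$
is infinite with probability at least $\frac12$. Here $\pi^t$ denotes the profile that the algorithms prescribe at the current history, so whether $\tau=t$ is known before round $t$.

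We will show that $\Pr(2^k<\tau\le2^{k+1})\ge1/(16k)$ for all large $k$. This is a contradiction, because these events are disjoint.

*The opponents.* Fix a large $k$ and put
$$T=2^k,\qquad\gamma=\frac{\kappa\ln k}{B(T)},\qquad\theta=\frac{8H\gamma}v,\qquad N=\Big\lceil\frac{6B(T)}{\mu\gamma}\Big\rceil.$$
The choice of $c$ gives $N\le T$. Since $N\le7B(T)/(\mu\gamma)$, the choice of $\kappa$ gives $\theta^2N\le\ln k$. Also $\gamma_t\le\gamma$ for $T<t\le2T$, and $\theta\to0$ as $k\to\infty$.

Let $\bar Y_t$ be the mean of $Y$ under $\pi^t_{-i}$. Let $Q$ be the law of play up to round $T+N$ when the opponents of $i$ behave as follows.

- If $t<\tau$ and $t\le T$, they follow their algorithms.
- If $t<\tau$ and $t>T$, they choose $a_{-i}$ with probability $\pi_{-i}^t(a_{-i})\big(1+\theta(Y(a_{-i})-\bar Y_t)\big)$.
- If $t\ge\tau$, they play $\pi^*_{-i}$.

Let $X_t=\sum_{s\le t}Y(a^s_{-i})$. Exchanging $b$ and $b'$ does not affect the law of the first $T$ rounds, so we may assume $\mathbb E_QX_T\ge0$.

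*Low regret forces an exit under $Q$.* Put
$$G=\sum_{t\le T+N}\big[V_i(\pi_i^t,a^t_{-i})-V_i(\pi_i^*,a^t_{-i})\big].$$
The $\pi_i^*$-average of the cumulative regrets to the individual actions is $-G$. Their maximum exceeds this average by at least $\mu$ times the difference between the regrets to $b$ and $b'$. Hence
$$Rg_i^{T+N}\ge\mu X_{T+N}-G.\tag{8}$$

The function $Y$ has mean zero under $\pi^*_{-i}$. For $T<t<\tau$, flatness gives $|\bar Y_t|\le2H\gamma$, and continuity shows that the variance of $Y$ under $\pi_{-i}^t$ is at least $v/2$. The conditional mean of $Y$ under $Q$ is then at least $\theta v/2-2H\gamma\ge2\gamma$. Therefore
$$\mathbb E_QX_{T+N}\ge2\gamma N\,Q(\tau>T+N).$$

Since $\pi_i^*$ is a best response to $\pi^*_{-i}$, the terms of $G$ with $t\ge\tau$ have conditional mean at most $0$. For $t_0\le t<\tau$, the same fact and flatness bound the conditional mean by
$$m_i\gamma_t^{1/d}\big(H\gamma_t+2\theta\,\mathbf 1[t>T]\big).$$
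As $\gamma_t\le t^{-1/2+o(1)}$ and $\theta\le T^{-1/2+o(1)}$, it follows that $\mathbb E_QG\le o(\sqrt T)$. Taking expectations in (8) gives
$$2\mu\gamma N\,Q(\tau>T+N)\le B(2T)+o(\sqrt T)\le3B(T).$$
Thus $Q(\tau>T+N)\le\frac14$. Since $Q(\tau>T)=\Pr(\tau>T)\ge\frac12$, the event $E=\{T<\tau\le T+N\}$ has $Q(E)\ge\frac14$.

*Return to the original law.* We have $Q(E)=\mathbb E[\Lambda\mathbf 1_E]$, where
$$\Lambda=\prod_{T<t\le T+N,\ t<\tau}\big(1+\theta(Y(a^t_{-i})-\bar Y_t)\big).$$
Under the original law, each factor has conditional second moment at most $1+\theta^2$. Hence $\mathbb E\Lambda^2\le e^{\theta^2N}\le k$. The Cauchy–Schwarz inequality now gives $\Pr(E)\ge Q(E)^2/k\ge1/(16k)$. ■

To match Theorem 3 we need $d=n-1$. The next lemma achieves this in a game where the agents have no other equilibrium to choose.

**Lemma 2** *For every $n\ge2$, some $n$-agent game has a unique NE, and this NE is $(n-1)$-flat for agent 1.*

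**Proof:** For $n=2$, take matching pennies. For $n\ge3$, let each agent's actions be the vertices of a simplex, and identify a policy with its mean.

- Agent 1 chooses $s\in[-1,1]$.
- Agent 2 chooses $(x_j,x_j')_{j=3}^n$ in a simplex of $\mathbb R^{2n-4}$ whose interior contains $[-1,1]^{2n-4}$.
- Each agent $j\ge3$ chooses $(y_j,y_j')$ in a triangle whose interior contains $[-1,1]^2$.

Put $F_j=(x_j-s)(y_j-s)+x_j'(y_j'-sy_j)$, and define
$$V_1=-s\,x_3\prod_{j\ge3}y_j',\qquad V_2=\sum_{j\ge3}(F_j-s^2),\qquad V_j=s^2-F_j\quad(j\ge3).$$
These functions are affine in each agent's variable, so after rescaling they define a matrix game.

Consider any NE. Agent $j\ge3$ can secure $F_j=0$ by choosing $(s,s^2)$, so $F_j\le0$. Agent 2 can secure $\sum_jF_j=0$ by choosing $(x_j,x_j')=(s,0)$ for all $j$, so $\sum_jF_j\ge0$. Hence every $F_j$ is zero, and these interior points are best responses.

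An affine function with an interior maximum is constant. For agent 2 this gives $y_j=s$ and $y_j'=s^2$. For agent $j$ it gives $x_j'=0$ and $x_j=s$. The coefficient of agent 1's own variable in $V_1$ is then $-s^{2n-3}$. If $s\ne0$, its best response has the sign opposite to $s$, which is impossible. So all variables are zero, and the NE is unique and fully mixed.

Finally, $x_3\prod_jy_j'$ is nonzero at some joint action and has mean zero at the NE, which gives the first flatness condition. It is a product of $n-1$ factors, each of size $O(\|\pi-\pi^*\|)$, which gives the second. ■

**Corollary 1** *Let $n\ge2$, and let $B(t)=o(\sqrt{t\ln\ln t})$ be a budget. Subject to expected regret $O(B(T))$, the best almost sure convergence rate attainable in all $n$-agent games is*
$$\Theta\Big(\big(\ln\ln t/B(t)\big)^{1/(n-1)}\Big).$$

**Proof:** Theorems 2 and 3 attain this rate. Apply Theorem 4 to the game of Lemma 2, with a constant multiple of $B$ as the budget. It rules out every rate of smaller order. ■

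The dependence on $n$ comes from degenerate equilibria. To make this precise, fix an action $b_i^0$ in the support of each $\pi_i^*$. Let $\mathbf Y(a)$ be the vector of the numbers
$$\tfrac12\big[R_i(b,a_{-i})-R_i(b_i^0,a_{-i})\big],$$
indexed by all $i$ and all $b\ne b_i^0$ in the support of $\pi_i^*$. Let $J$ be the derivative at $\pi^*$ of the map $\pi\mapsto\mathbb E_\pi\mathbf Y$, restricted to profiles with the same supports as $\pi^*$.

The NE is *regular* if $J$ is invertible and every action outside the supports is strictly inferior. In Lebesgue-almost every game, all equilibria are regular (Harsanyi 1973).

**Theorem 5** *Suppose $\pi^*$ is regular, and the agents know $\pi^*$ and all payoffs. Then a variant of ReNoCa satisfies Theorem 1, satisfies the bound of Theorem 2 on every sequence of play, and has $\|\pi^t-\pi^*\|=O(\ln\ln t/B(t))$ almost surely in self-play. If $\pi^*$ is not pure and $B(t)=o(\sqrt{t\ln\ln t})$, this rate is optimal for $\pi^*$.*

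**Proof:** Set $h^t=0$. Replace (3) by the profile $q^t=\pi^*-J^{-1}\bar z/\ell$, where $\bar z$ is the previous block's total of $\mathbf Y(a^t)-\mathbb E_{q^t}\mathbf Y$, clipped coordinatewise to $[-Z,Z]$. As before, $\bar z=0$ in the first block, and an invalid proposal is replaced by $\pi_i^*$. The proposals lie on the supports of $\pi^*$ and within $O(Z/\ell)=O(\ln k/\beta)$ of it. The proofs of Theorems 1–3 carry over, except for Case 2 of Theorem 3.

In that case the new tallies again stay in $[-Z,Z]$, except with probability $O(k^{-3}\ln k)$. Taylor expansion gives $\mathbb E_{q^t}\mathbf Y=-\bar z/\ell+O((Z/\ell)^2)$, and $L(Z/\ell)^2=O(\ln^2k)$. Telescoping over blocks then bounds each coordinate of $\sum\mathbf Y(a^t)$, summed since the opening, by $2Z+O(\ln^2k)$ in absolute value.

Let $b$ be in the support of $\pi_i^*$. The sum of $R_i(b,a^t_{-i})-V_i(\pi_i^*,a^t_{-i})$ is then at most $8Z+O(\ln^2k)$, and $8Z\le\beta/4$ because $M\ge16$. The rest of $\Delta^t(b)$ is $V_i(\pi_i^*,a^t_{-i})-V_i(\pi_i^t,a^t_{-i})$. It has size $O(Z/\ell)$ and, by indifference on the support, conditional mean $O((Z/\ell)^2)$. By (5), its partial sums stay below $\beta/4$, except with probability $e^{-\Omega(k^2)}$.

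Now let $b$ be outside the support. The conditional mean of $\Delta^t(b)$ is at most a negative constant. A sum of $s$ such terms can exceed $\beta/2$ only if $s\ge\beta/2$, and it does so with probability $e^{-\Omega(s)}$. These probabilities add up to $e^{-\Omega(\beta)}$.

So $g(b)\le2k^5+\beta/2+O(\ln^2k)\le\beta-D$ for all $b$, except with summable probability, and the rate follows.

If $\pi^*$ is not pure, then $\mathbf Y$ has at least one coordinate. That coordinate is nonconstant on the supports because $J$ is invertible. Hence $\pi^*$ is $1$-flat for some agent, and Theorem 4 applies. ■

## Summary

ReNoCa uses observed actions and one setting of its parameters to achieve three properties in every finite game. It (i) approaches the best responses against eventually stationary opponents, (ii) has expected regret $O(B(T))$ against arbitrary adaptive opponents, and (iii) converges almost surely to the designated equilibrium in self-play, after any finite history.

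For $B(t)=o(\sqrt{t\ln\ln t})$, its rate $(\ln\ln t/B(t))^{1/(n-1)}$ is optimal up to a constant factor. At the optimal regret order $\sqrt T$, the exact worst-case rate is therefore $t^{-1/(2n-2)}(\ln\ln t)^{1/(n-1)}$. At every non-pure regular equilibrium of a known game, the exact rate is $\ln\ln t/\sqrt t$, for any number of agents.

The regret bound holds at all times, but the convergence bounds are asymptotic and we have not optimized their constants. Like ReDVaLeR, the algorithm takes each agent's portion of a common equilibrium as input. It also uses a shared round counter.
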